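# Which Rank/Norm Regularized Problems Have Closed-Form Solutions?

Claude

*Autonomous unpublished manuscript*

## Abstract

The singular value decomposition (SVD) solves several problems of the form $\min_X\|A-BXC\|+\lambda\|X\|$ outright. We determine exactly which of these problems have a closed-form solution for arbitrary $A,B,C$, when each term is the rank or a Schatten norm with rational or infinite exponent. A closed form exists when the loss is the rank, and in four further cases: a Frobenius or spectral loss, regularized by the rank or by the same norm. In every other case, any formula for $n\times n$ data must extract a root of a polynomial of degree $2^{\Omega(n^2)}$, and this order is optimal. Hence no finite number of SVDs, radicals and auxiliary vector problems suffices. The result is unconditional. It extends to trace norm regularized least squares, and to its weighted version in subspace clustering.

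## 1 Introduction

Low rank approximation (Mirsky, 1960), ridge regression and singular value thresholding (Cai et al., 2010) owe much of their use to the fact that one SVD solves them. Up to monotone transforms of the two terms, each is an instance of
$$\min_X\ \|A-BXC\|_p+\lambda\|X\|_q,\qquad \lambda>0, \tag{1}$$
where $\|\cdot\|_p$ is the Schatten $p$-norm and $\|\cdot\|_0$ is the rank.

Yu and Schuurmans (2011) studied how far such formulas extend. They covered all unitarily invariant norms, provided that $A$ is block diagonal (for rank regularizers) or diagonal (for norm regularizers) in the singular bases of $B$ and $C$. They left open what can be done without these assumptions.

For arbitrary data, few formulas are known. Rank constraints can be handled under the Frobenius norm (Sondermann, 1986; Friedland and Torokhti, 2007) and the spectral norm (Sou and Rantzer, 2012). A rank loss is handled by the restricted SVD (De Moor and Golub, 1991). Other cases are solved by iteration, most prominently trace norm regularized regression (Argyriou et al., 2008; Lu et al., 2012). Yu and Schuurmans, and more recently Wang et al. (2026), showed that the minimizer depends on the norm, and the latter do not expect closed forms beyond the Frobenius norm. But a different minimizer might simply have a different formula. To our knowledge, this possibility has not been excluded for any case of (1).

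Galois theory has long been used to show that optimization problems are unsolvable by radicals (Bajaj, 1988; for a recent example, Kalra and Kocharovsky, 2026). That is too weak here, because the SVD itself is unsolvable by radicals. A large algebraic degree, as found for generic semidefinite programs by Nie et al. (2010), is also insufficient, since a sum of singular values can have exponential degree. We therefore allow both radicals and roots of polynomials up to a given degree, as Bannister et al. (2015) did for graph drawing, and ask how large that degree must be.

Section 2 answers this question for (1). The required degree is either polynomial in the dimension $n$ or $2^{\Theta(n^2)}$. All the lower bounds come from one quadratic matrix equation, whose Galois group we compute. The positive cases include spectral loss with spectral regularization, which we solve through a quadratic eigenvalue problem. Section 3 draws the consequences for subspace clustering. The proofs for Section 2 are in the appendix.

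**Notations:** Matrices are real unless stated otherwise. The Frobenius, spectral and trace norms are $\|\cdot\|_F=\|\cdot\|_2$, $\|\cdot\|_{\rm sp}=\|\cdot\|_\infty$ and $\|\cdot\|_{\rm tr}=\|\cdot\|_1$. We write $A^\dagger$ for the pseudo-inverse, $A_{(k)}$ for a rank $k$ truncated SVD, $\langle A,B\rangle=\operatorname{tr}A^\top B$ and $[A,B]=AB-BA$. The field generated by the entries of $a$ is $\mathbb Q(a)$. A matrix lies in a field if its entries do.

## 2 Main Results

We begin by making "closed form" precise. For a field $K$ of characteristic zero, let $K^{[N]}$ be the smallest extension of $K$, inside an algebraic closure, over which every polynomial of degree at most $N$ and every binomial $y^j-a$ splits. A real map $f$ is **$N$-explicit** if it is semialgebraic over $\mathbb Q$ and $f(a)\in\mathbb Q(a)^{[N]}$ for every input $a$.

Any finite program built from arithmetic, comparisons, radicals of any order and roots of polynomials of degree at most $N$ computes an $N$-explicit map. In particular, it may use any number of pseudo-inverses, and of SVDs or eigendecompositions of order at most $N$. The program may be different for each input size.

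The **root degree** of a problem is the least $N=N(n)$ such that, for every choice of dimensions at most $n$, some $N$-explicit map sends each instance to one of its minimizers. The problem **has a closed form** if $N(n)=n^{O(1)}$.

**Theorem 1.** *Let each of $p,q$ be $0$, $\infty$, or a rational number at least $1$. Problem (1) has a closed form if and only if*
$$p=0\qquad\text{or}\qquad (p,q)\in\{(2,0),\,(2,2),\,(\infty,0),\,(\infty,\infty)\}.$$
*In all other cases its root degree is $2^{\Theta(n^2)}$, and is at least $2^{\lfloor n/30\rfloor^2/12}$ for $n\ge180$.*

| loss \ regularizer | rank | Frobenius | spectral | trace and all others |
|---|---|---|---|---|
| rank | yes | yes | yes | yes |
| Frobenius | yes | yes | no | no |
| spectral | yes | no | yes | no |
| trace and all others | no | no | no | no |

**Remark 1.** Yu and Schuurmans call a solution *nearly* closed-form when SVDs reduce the matrix problem to a vector problem. Theorem 1 excludes this too. A problem described by polynomial conditions of bounded degree in $k$ unknowns has a $2^{O(k)}$-explicit solution (Lemma 4). So no finite sequence of such problems, each with $o(n^2)$ unknowns, can solve a case marked "no".

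The obstruction is present even without regularization.

**Corollary 1.** *For rational or infinite $p\ge1$, each of the problems*
$$\min_X\|A-BXC\|_p,\qquad \min_{\operatorname{rank}X\le k}\|A-BXC\|_p \tag{2}$$
*(with $k$ part of the input) has a closed form if and only if $p\in\{2,\infty\}$.*

All these lower bounds are reduced to one-sided regression,
$$\min_X\ \tfrac12\|A-BX\|_F^2+\tfrac1p\|X\|_p^p, \tag{3}$$
where $A$ is square and $B$ is positive diagonal. The minimizer is unique.

**Theorem 2.** *Let $p\ge1$ be rational with $p\neq2$, let $n\ge6$, and let $N<2^{n^2/12}$.*

*(a) If $p>1$, the matrices have order $n$, and the entries of $A$ together with the diagonal entries of $B$ are algebraically independent, then the minimizer of (3) does not lie in $\mathbb Q(A,B)^{[N]}$.*

*(b) If $p=1$ and the matrices have order $15n$, then the minimizer of (3) is not an $N$-explicit function of $(A,B)$.*

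**Example 1.** Take $p=4$ and $B=I$. Then (3) is solved by one SVD of $A$ and the cubic equations $x_i+x_i^3=\sigma_i(A)$. By part (a), almost every instance with $B$ diagonal, however close to $I$, requires roots of degree at least $2^{n^2/12}$.

Theorem 2 rests on the following result.

**Proposition 1.** *For every $n\ge2$ there is a real diagonal matrix $D$ of order $n$ such that, for general symmetric $M$, the equation*
$$S^2+DSD=M \tag{4}$$
*has $m\ge 2^{n(n+1)/12}$ complex symmetric solutions, and their monodromy group is the full symmetric group $\mathfrak S_m$.*

By contrast, when $D=0$ there are $2^n$ solutions, all obtained from one eigendecomposition.

Among the positive cases, only $(\infty,\infty)$ needs more than the known formulas.

**Theorem 3.** *Let $s,t\ge0$. Some $X$ satisfies $\|A-BXC\|_{\rm sp}\le s$ and $\|X\|_{\rm sp}\le t$ if and only if*
$$H(z):=\begin{pmatrix}sI+z^2tBB^\top& zA\\ zA^\top& z^2sI+tC^\top C\end{pmatrix}\succeq0\quad\text{for all }z\in\mathbb R. \tag{5}$$
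*In that case $H(z)=(P+zQ)^*(P+zQ)$ on $\mathbb R$, for complex matrices $P=(P_1\ P_2)$ and $Q=(Q_1\ Q_2)$ whose real and imaginary parts are $O(n)$-explicit, and one may take*
$$X=\operatorname{Re}\big(B^\dagger Q_1^*P_2C^\dagger\big).$$

**Remark 2.** The existence criterion is a finite-dimensional form of a splitting lemma for bilinear forms due to Pisier, Shlyakhtenko and Xu (see Haagerup and Musat, 2008, Lemma 3.1). What we add is the formula for $X$, which the classification requires.

## 3 Subspace Clustering

In this section $X$ is a data matrix whose columns lie near a union of subspaces. Low rank representation (Liu et al., 2010) clusters the columns using a coefficient matrix $Z$ with $X\approx XZ$. If $X=\sum_i\sigma_iU_iV_i^\top$ is a thin SVD, Yu and Schuurmans showed that
$$\sum_i\Big(1-\frac{\lambda}{2\sigma_i^2}\Big)_+V_iV_i^\top\quad\text{minimizes}\quad\|X-XZ\|_F^2+\lambda\|Z\|_{\rm tr}.$$
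They called this matrix CSSIM, and called its analogue for the regularizer $\|Z\|_F^2$ SSIM.

Two extensions are natural. One is to reconstruct the data from another spanning dictionary, as they suggest in a footnote. The other is to weight the points, as in reweighted least squares for robust losses. SSIM survives both changes, by formula (11) below. CSSIM survives neither.

**Corollary 2.** *Both of the problems*
$$\min_Z\|X-BZ\|_F^2+\lambda\|Z\|_{\rm tr},\qquad \min_Z\|(X-XZ)C\|_F^2+\lambda\|Z\|_{\rm tr}$$
*have root degree $2^{\Omega(n^2)}$, even when $B$ and $C$ are positive diagonal.*

**Proof:** The first problem with $\lambda=2$ is (3) with $p=1$. For the second, take an instance $(A,B)$ of (3) and put $\gamma=1+\|B^{-1}A\|_F$. Let $L$ be the Cholesky factor of $\gamma^2B^2-AA^\top\succ0$, and set
$$X=(A\ \ L),\qquad C=\operatorname{diag}(I,tI),\qquad\lambda=2\gamma.$$
Then $X=\gamma BV^\top$ with $V^\top V=I$. Write $Z=(Z_1\ Z_2)$ and $Y=\gamma V^\top Z_1$. At $t=0$ the objective is at least $\|A-BY\|_F^2+2\|Y\|_{\rm tr}$, with equality for $Z=(\gamma^{-1}VY\ \ 0)$.

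The minimizers stay bounded as $t\downarrow0$, so the corresponding $Y$ tends to the minimizer of (3). Bounded limits preserve $N$-explicitness (Lemma 2), and Theorem 2(b) applies. ∎

## 4 Conclusion

For arbitrary data, closed-form solutions of (1) exist for a rank loss and in exactly four other cases. Everywhere else, the problem cannot be reduced to SVDs and vector problems without restrictions on the data, such as those of Yu and Schuurmans. These results concern exact algebraic formulas and do not limit iterative approximation. Irrational exponents, and unitarily invariant norms outside the Schatten family, remain to be classified.

# Appendix: Proofs of the Main Results

## A Preliminaries

The field $K^{[N]}$ is stable under conjugation over $K$, and $(K^{[N]})^{[N]}=K^{[N]}$. In particular, compositions of $N$-explicit maps are $N$-explicit. A real point is *generic* if its coordinates are algebraically independent over $\mathbb Q$. A solution of a square system is *nondegenerate* if the Jacobian is invertible there.

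**Lemma 1.** *If $K^{[N]}$ contains a Galois extension $E/K$ with group $\mathfrak S_m$ and $m\ge5$, then $N\ge m$.*

**Proof:** The field $E$ lies in a finite tower $K=K_0\subset K_1\subset\cdots$ of splitting fields of binomials and of polynomials of degree at most $N$. The groups $\operatorname{Gal}(EK_i/K_i)$ form a subnormal series of $\mathfrak S_m$, whose factors are quotients of the groups $\operatorname{Gal}(K_{i+1}/K_i)$. One of the latter therefore has the alternating group of degree $m$ as a composition factor. That group is not solvable, so it embeds in $\mathfrak S_N$. Thus $m!/2\le N!$, which gives $m\le N$. ∎

**Lemma 2 (limits).** *Let $K\subset\mathbb R$ be a finitely generated field. Let $f:(0,t_0)\to\mathbb R$ be bounded and semialgebraic over $K$, with $f(t)\in K(t)^{[N]}$ whenever $t$ is transcendental over $K$. Then $\lim_{t\downarrow0}f(t)\in K^{[N]}$.*

*Consequently, if $f(a,t)$ is $N$-explicit and is bounded as $t\downarrow0$ for each $a$, then its limit is an $N$-explicit function of $a$.*

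**Proof:** Near $0$, $f$ is the sum of a Puiseux series $\varphi(T)$ that is a root of an irreducible polynomial over $K(T)$. The limit is its constant term. Evaluation at a small transcendental $t$ identifies $K(T)$ with $K(t)$. Hence one root of this polynomial, and so every root, lies in $K(T)^{[N]}$.

Let $L=K^{[N]}$. Inside the algebraically closed field of Puiseux series over $\overline L$, let $\mathcal P$ be the subfield of series with coefficients in $L$. The binomial series shows that $\mathcal P$ is closed under radicals.

Now let $\psi$ be a root of a polynomial of degree at most $N$ over $\mathcal P$. The group $\operatorname{Gal}(\overline L/L)$ acts on coefficients and permutes the roots. So each coefficient of $\psi$ has degree at most $N$ over $L$, and therefore lies in $L$. It follows that $\varphi\in K(T)^{[N]}\subset\mathcal P$.

For the last assertion, take $K=\mathbb Q(a)$ and note that limits of semialgebraic maps are semialgebraic. ∎

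**Lemma 3 (continuation).** *Let $\Phi(x,w)\in\mathbb R^d$ be analytic and semialgebraic over $\mathbb Q$ on a connected open subset of $\mathbb R^d\times\mathbb R^e$. If*
$$x\in\mathbb Q(w,\Phi(x,w))^{[N]} \tag{6}$$
*holds at one generic point, then it holds wherever $\partial_x\Phi$ is invertible.*

**Proof:** The ring of functions $\mathbb Q[x,w,\Phi]$ is a domain, algebraic over $\mathbb Q[x,w]$. Each nonzero element satisfies a polynomial equation over $\mathbb Q[x,w]$ with nonzero constant term, so it cannot vanish at a generic point. Evaluation at any two generic points thus gives isomorphic fields, with matching $x,w,\Phi$. Hence (6) holds at all generic points.

Near a point where $\partial_x\Phi$ is invertible, write $x=\xi(a)$ with $a=(w,\Phi)$. The map $\xi$ is continuous and semialgebraic over $\mathbb Q$ on a rational box. If $a$ is generic, so is $(x,w)$, because $a$ is algebraic over $\mathbb Q(x,w)$.

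We show by induction on $j$ that $\xi(a)\in\mathbb Q(a)^{[N]}$ whenever $a_{j+1},\dots,a_{d+e}$ are algebraically independent over $\mathbb Q(a_1,\dots,a_j)$. The case $j=0$ has just been proved. For the induction step, add to $a_j$ a small $t$ transcendental over $K=\mathbb Q(a)$, use the case $j-1$, and apply Lemma 2. The case $j=d+e$ is the claim. ∎

**Lemma 4 (elimination).** *Consider minimizing one of $k$ real unknowns subject to a Boolean combination of polynomial sign conditions, of degree at most $\delta\ge2$ in the unknowns and with coefficients in $\mathbb Q[a]$. Suppose the minimizers, projected to the output coordinates, form a nonempty compact set. Then its lexicographically least point is a $\delta^{O(k)}$-explicit function of $a$.*

**Proof:** Eliminating one block of at most $k$ quantifiers gives polynomials of degree $\delta^{O(k)}$ over the same coefficient field (Basu et al., 2006, Chapter 14). The optimal value is an endpoint of a projection of the feasible set, so it is a root of such a polynomial. Adjoin this value, fix it, minimize the first output coordinate, and repeat. The resulting map is first-order definable, hence semialgebraic over $\mathbb Q$. ∎

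## B Proofs

### Proof of Proposition 1

We follow the classical strategy of proving double transitivity and finding a transposition (Harris, 1979).

Let $\mathbb S$ be the space of complex symmetric matrices of order $n$. It has dimension $d=n(n+1)/2$ and carries the nondegenerate bilinear form $\operatorname{tr}(UV)$. For now, allow any $D\in\mathbb S$. The map $F(S)=S^2+DSD$ is the gradient of $f(S)=\frac13\operatorname{tr}S^3+\frac12\operatorname{tr}(SDSD)$. With $L_VS=SV+VS$, its derivative is
$$F'(S)V=L_VS+DVD.$$
Both $L_V$ and $F'(S)$ are self-adjoint on $\mathbb S$.

*Step 1: The set $\{V:\dim\ker L_V=k\}$ has codimension at least $k$.*

Similar complex symmetric matrices are orthogonally similar, and each is orthogonally similar to a direct sum of symmetric forms of Jordan blocks (Gantmacher, 1959, Chapter XI). Let the blocks of $V$ have sizes $\ell_i$ and eigenvalues $\mu_i$. Let $n_\mu$ be the multiplicity of $\mu$, and put
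$$c(\mu,\nu)=\sum_{i,j:\ \mu_i=\mu,\ \mu_j=\nu}\min(\ell_i,\ell_j).$$
The codimension of the orthogonal orbit of $V$ is the dimension of $\{U\in\mathbb S:UV=VU\}$. Solving $UV=\pm VU$ block by block gives
$$\operatorname{codim}(\text{orbit})=\sum_\mu\frac{c(\mu,\mu)+n_\mu}2,\qquad k\le\frac{c(0,0)+n_0}2+\frac12\sum_{\mu\ne0}c(\mu,-\mu).$$

Since $\min$ is a positive semidefinite kernel, $2c(\mu,-\mu)\le c(\mu,\mu)+c(-\mu,-\mu)$. Each pair $\{\mu,-\mu\}$ with $\mu\ne0$ that meets the spectrum therefore contributes at least one more to the first expression than to the second. This holds whether one or both of its members are eigenvalues.

Fix the block sizes and the pattern of coincidences $\mu_i=\pm\mu_j$. There are finitely many choices, and for each the orbits depend on one parameter per such pair. The claim follows.

*Step 2: For $D$ in a nonempty Zariski open set, the variety*
$$\mathcal R=\{(S,V):V\neq0,\ F'(S)V=0\}$$
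*is irreducible of dimension $d$.*

Where $L_V$ is invertible, $\mathcal R$ is the graph of $S=-L_V^{-1}(DVD)$, which is irreducible of dimension $d$.

Suppose instead that $V\ne0$ and $\dim\ker L_V=k\ge1$. Pick $0\ne U\in\ker L_V$. A solution $S$ exists only if $\operatorname{tr}(UDVD)=0$. This is a nontrivial condition on $D$, since at $D=aa^\top$ the trace is $(a^\top Ua)(a^\top Va)$. By Step 1, all such triples $(V,D,S)$ form a set of dimension at most
$$(d-k)+(d-1)+k=2d-1.$$
For general $D$, this part of $\mathcal R$ thus has dimension at most $d-1$. Every component of $\mathcal R$ has dimension at least $d$, as it is cut out by $d$ equations in $2d$ unknowns. So the graph is dense in $\mathcal R$.

Fix such a $D$ in Steps 3 and 4.

*Step 3: Double transitivity.*

The derivative $F'(cI)$ is invertible for large $c$. So $F$ is a finite unramified covering, of some degree $m$, over a nonempty Zariski open set. We have
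$$F(S+V)-F(S-V)=2F'(S)V.$$
The ordered pairs of distinct points in a common fibre of this covering therefore form a Zariski open subset of $\mathcal R$. This subset is connected, so the monodromy group is doubly transitive.

*Step 4: A transposition.*

The critical set $\{\det F'(S)=0\}$ is the projection of $\mathcal R$, hence an irreducible hypersurface. Since $\dim\mathcal R=d$, at a general critical point $S_0$ the kernel of $F'(S_0)$ is a line. It is spanned by a matrix $V$ with $L_V$ invertible and $\operatorname{tr}V^3\ne0$. In particular, $V$ is invertible.

The image of $F'(S_0)$ is $V^\perp$, and $\operatorname{tr}(V\,F''(V,V))=2\operatorname{tr}V^3\neq0$. Thus $F$ has a fold at $S_0$: in suitable local coordinates it is $(z_1^2,z_2,\dots,z_d)$. The closure of the set of critical values is an irreducible hypersurface $\mathcal H$, with normal $V$ at its general point $M_0=F(S_0)$.

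A small loop around $\mathcal H$ near $M_0$ exchanges the two solutions near $S_0$. We must show that it fixes all the others, and first we rule out solutions escaping to infinity.

Take local coordinates $(\eta,y)$ at $M_0$ with $\mathcal H=\{\eta=0\}$. As $M_0$ is general, each solution $S(M)$ is a convergent Puiseux series in $\eta$, with finitely many negative powers and coefficients holomorphic in $y$. The same holds for
$$g(M)=\operatorname{tr}(MS)-f(S)=\sum_b g_b(y)\eta^b,$$
which satisfies $\nabla g=S$. Let $b$ be the least nonzero exponent that occurs, if there is one. If $b<1$, then
$$\eta^{1-b}S\to b\,g_b\nabla\eta\qquad(\eta\to0).$$
Multiplying (4) by $\eta^{2-2b}$ then gives $(\nabla\eta)^2=0$ on $\mathcal H$. This is impossible, because $\nabla\eta(M_0)$ is a nonzero multiple of $V$.

So each solution has a limit $S_1(y)$ as $\eta\to0$, holomorphic in $y$, and $F(S_1(y))$ is the point of $\mathcal H$ with coordinate $y$. Consider this limit at $M_0$. If $F'(S_1)$ is invertible, the solution is single-valued near $M_0$. Otherwise the image of $F'(S_1)$, which contains the tangent space $V^\perp$ of $\mathcal H$, equals $V^\perp$. Self-adjointness gives $F'(S_1)V=0$, so
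$$S_1=-L_V^{-1}(DVD)=S_0.$$
The loop therefore acts as a transposition. With Step 3, the group is $\mathfrak S_m$.

*Step 5: Counting solutions.*

Index the entries by $0,\dots,\nu$, where $\nu=n-1$. First consider the system
$$S_{ij}=0\quad(i+j>\nu),\qquad (S^2)_{ij}=M_{ij}\quad(i+j\le\nu). \tag{7}$$
We apply the scaling that Strassen (1987) used to degenerate matrix multiplication. With $\hat\imath=i-\nu/3$, put $e_{ij}=(\hat\imath^2+\hat\jmath^2)/2+2\hat\imath\hat\jmath$, so that
$$e_{ij}+e_{jk}+e_{ki}=(i+j+k-\nu)^2.$$
Substituting $S_{ij}=t^{e_{ij}}y_{ij}$ and $M_{ij}=t^{-e_{ij}}$ turns the quadratic equations into
$$\sum_k t^{(i+j+k-\nu)^2}y_{ik}y_{kj}=1\qquad(i+j\le\nu).$$

At $t=0$ these split into independent systems, one for each multiset $\{i,j,k\}$ with sum $\nu$. According as the multiset has three, two or one distinct elements, the system has the form
$$xy=yz=zx=1,\qquad x^2=xy=1,\qquad\text{or}\qquad x^2=1.$$
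Each has two nondegenerate solutions, and there are at least $\frac16\binom{\nu+2}2=n(n+1)/12$ multisets. So for a fixed small $t>0$, system (7) has at least $2^{n(n+1)/12}$ nondegenerate solutions.

Now let $D_{ii}=u^{\nu+1/2-2i}$, and let $M_{ij}=0$ for $i+j>\nu$. Divide each equation of (4) with $i+j>\nu$ by $D_{ii}D_{jj}=u^{2\nu+1-2(i+j)}$. The resulting system is polynomial in $u$ and equals (7) at $u=0$. Its nondegenerate solutions persist for small $u>0$, and then under a small perturbation of $D$.

Choose the perturbed $D$ real symmetric and in the open set of Step 2. Then $m\ge2^{n(n+1)/12}$. A real orthogonal change of basis makes $D$ diagonal. ∎

### Proof of Theorem 2(a)

*Step 1: Continuation beyond the convex range.*

Put $r=p-1$, so that $r>0$ and $r\ne1$. The gradient $h(X)$ of $\frac1p\|X\|_p^p$ raises the singular values of $X$ to the power $r$. On the connected set $\{\det X>0\}$, the map $h(X)=(XX^\top)^{(r-1)/2}X$ is analytic and semialgebraic over $\mathbb Q$. For diagonal $W$, let
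$$\Phi(X,W)=h(X)+WX.$$
The minimizer satisfies $\Phi(X,B^2)=BA$. It is invertible, since $\Phi(X,W)$ vanishes on $\ker X$. After changing the sign of a column of $A$ if necessary, $\det X>0$. The point $(B^2,BA)$ is generic and algebraic over $\mathbb Q(X,B^2)$, so $(X,B^2)$ is generic.

Suppose $X\in\mathbb Q(A,B)^{[N]}$. By Lemma 3,
$$X\in\mathbb Q(W,\Phi(X,W))^{[N]}\quad\text{whenever }\det X>0\text{ and }\partial_X\Phi\text{ is invertible}. \tag{8}$$
This includes negative definite $W$, which is where equation (4) will appear.

*Step 2: A local expansion.*

Take $D$ from Proposition 1, and set
$$\kappa=\frac p3,\qquad c=\frac{r(r-1)}2\ne0,\qquad E=\frac{D}{\sqrt{2\kappa}},\qquad X_\varepsilon=I+\varepsilon E,\qquad W_\varepsilon=-rX_\varepsilon^{r-1}.$$
Let $e_i,x_i,w_i$ be the diagonal entries of the last three matrices. The derivative of $h$ at $X_\varepsilon$ multiplies symmetric and skew-symmetric matrices entrywise by, respectively,
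$$\alpha_{ij}=\frac{x_i^r-x_j^r}{x_i-x_j},\qquad\beta_{ij}=\frac{x_i^r+x_j^r}{x_i+x_j},$$
with $\alpha_{ij}=rx_i^{r-1}$ if $x_i=x_j$. The first formula follows from $h(X)=X^r$ for $X\succ0$. The second follows from $h(OXO)=Oh(X)O$ for orthogonal $O$. Taylor expansion gives
$$\begin{aligned}
\alpha_{ij}+\tfrac12(w_i+w_j)&=-\tfrac{c(r-2)}6\,\varepsilon^2(e_i-e_j)^2+O(\varepsilon^3),\\
\tfrac12(w_i-w_j)&=-c\,\varepsilon(e_i-e_j)+O(\varepsilon^2),\\
\beta_{ij}+\tfrac12(w_i+w_j)&=1-r+O(\varepsilon).
\end{aligned}$$

For $S$ symmetric and $\Omega$ skew-symmetric, consider
$$\Phi(X_\varepsilon+\varepsilon^2S+\varepsilon^3\Omega,W_\varepsilon)-\Phi(X_\varepsilon,W_\varepsilon).$$
Its terms of degree at least two in $(S,\Omega)$ sum to $c\varepsilon^4S^2+O(\varepsilon^5)$. Let $G_\varepsilon(S,\Omega)$ consist of its symmetric part divided by $\varepsilon^4$ and its skew-symmetric part divided by $\varepsilon^3$. By the expansions above, $G_\varepsilon$ extends analytically to $\varepsilon=0$, with
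$$G_0(S,\Omega)=\Big(c\big(S^2-\tfrac{r-2}6[E,[E,S]]-[E,\Omega]\big),\ \ (1-r)\big(\Omega+\tfrac r2[E,S]\big)\Big).$$
The second component vanishes exactly when $\Omega=-\frac r2[E,S]$. Since $\frac r2-\frac{r-2}6=\kappa$, the first component then equals
$$c\big(S^2+\kappa[E,[E,S]]\big)=c\big(T^2+DTD+\kappa^2E^4\big),\qquad T:=-S-\kappa E^2. \tag{9}$$

*Step 3: Passing to the limit.*

Choose a real symmetric $T$ whose $d$ entries are algebraically independent over $\mathbb Q(D)$. Put $M=F(T)$ and $K=\mathbb Q(D,E,M)$. Then $F'(T)$ is invertible. By (9), $T$ gives a nondegenerate solution at $\varepsilon=0$ of
$$G_\varepsilon(S,\Omega)=\big(c(M+\kappa^2E^4),\,0\big).$$
It continues to a nondegenerate solution $(S(\varepsilon),\Omega(\varepsilon))$ for small $\varepsilon$. This solution is semialgebraic over $K$, being the only one in a suitable rational box.

For $\varepsilon>0$, the derivative $\partial_X\Phi$ is invertible at the corresponding point, and there
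$$\Phi=(1-r)X_\varepsilon^r+c\varepsilon^4(M+\kappa^2E^4).$$
Both this matrix and $W_\varepsilon$ are expressible by radicals over $K(\varepsilon)$. Thus (8) gives $S(\varepsilon)\in K(\varepsilon)^{[N]}$. Lemma 2 now gives
$$T\in K^{[N]}=\mathbb Q(D,M)^{[N]}.$$

The extension $\mathbb Q(D,T)/\mathbb Q(D,M)$ is the function field extension defined by $F$. The Galois group of its normal closure acts faithfully on the $m$ solutions of (4). It contains the Galois group obtained after extending constants to $\mathbb C$, which is the monodromy group (Harris, 1979). So it is $\mathfrak S_m$. As $m\ge5$, Lemma 1 yields $N\ge m\ge2^{n^2/12}$, a contradiction. ∎

### Proof of Theorem 2(b)

We show that the case $p=1$ can simulate the case $p=4$.

For $p=1$, the optimality condition of (3) says that $Y=B(A-BX)$ is a subgradient of the trace norm at $X$. Equivalently, $Y$ is a contraction and $\langle Y'-Y,X\rangle\le0$ for every contraction $Y'$. Since $X=B^{-1}(A-B^{-1}Y)$, this says that $Y$ is the unique solution of
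$$\min_{\|Y\|_{\rm sp}\le1}\|A-B^{-1}Y\|_F. \tag{10}$$
Thus $X$ is $N$-explicit if and only if $Y$ is. Suppose both are, in order $\nu=15n$.

*Step 1: A semidefinite program.*

Let $\mathcal E$ be the set of positive semidefinite matrices of order $\nu$ whose fifteen diagonal $n\times n$ blocks are identities. We claim that some maximizer of $\langle Q,Z\rangle$ over $Z\in\mathcal E$ is an $N$-explicit function of the symmetric matrix $Q$.

Subscripts $+,0,-$ will denote the strictly upper, diagonal and strictly lower block parts. We may assume $Q_0=0$ and $\|Q\|_F\le1$. Let $Z^\star$ be a maximizer and $v\in[0,\nu]$ its value. For $0<t\le1/(3\nu^2)$, take
$$\Lambda=\operatorname{diag}(tI,t^2I,\dots,t^{15}I),\qquad B=\Lambda^2,\qquad A=\Lambda^{-2}-I-t\Lambda Q_+\Lambda^{-1}.$$
Write $Y=I-\Lambda M\Lambda$. Up to an additive constant, the squared objective of (10) is
$$J(M)=\|M_0-I\|_F^2+\|\Lambda^{-1}M_-\Lambda\|_F^2+\|\Lambda^{-1}M_+\Lambda\|_F^2-2t\langle Q_+,M_+\rangle.$$

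Consider $\widetilde M=(1+t)I+2Z_+^\star$. It satisfies $\widetilde M+\widetilde M^\top\succeq2tI$ and $\|\widetilde M\|_F^2\le2\nu^2$. The corresponding $\widetilde Y$ is feasible, because
$$\widetilde Y^\top\widetilde Y\preceq I-2t\Lambda^2+2\nu^2t^2\Lambda^2\preceq I.$$
Moreover, $J(\widetilde M)\le2\nu^2t^2-2tv$.

Let $M$ correspond to the solution of (10). Put $Z=(M+M^\top)/2$, $a=\|M_0-I\|_F$ and $b=\|M_-\|_F$. Since $Y+Y^\top\preceq2I$, we have $Z\succeq0$. Also
$$J(M)\ge a^2+b^2/t^2-2tb-2t\langle Q,Z\rangle\ge a^2-t^4-2t\langle Q,Z\rangle.$$
Comparison with $J(\widetilde M)$ gives
$$a^2+2t\big(v-\langle Q,Z\rangle\big)\le3\nu^2t^2.$$

The matrix $(Z+(1+a)I-Z_0)/(1+a)$ lies in $\mathcal E$, so $\langle Q,Z\rangle\le(1+a)v$. Hence $a^2\le3\nu^2t^2+2\nu ta$. We conclude that
$$a\le3\nu t,\qquad\langle Q,Z\rangle\ge v-2\nu^2t.$$
Thus $Z$ is bounded and tends to a maximizer as $t\downarrow0$. Lemma 2 proves the claim.

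The same holds on any nonempty face $\{Z\in\mathcal E:\langle\Pi,Z\rangle=0\}$ with $\Pi\succeq0$. To see this, maximize $\langle Q-\Pi/\tau,Z\rangle$ over the compact set $\mathcal E$ and let $\tau\downarrow0$.

*Step 2: Encoding the case $p=4$.*

Let $(A,B)$ now be an instance of (3) of order $n$ with $p=4$, and let $X^\star$ be its minimizer. Comparison with $X=0$ gives $\|X^\star\|_{\rm sp}^2\le\sqrt2\|A\|_F\le1+\|A\|_F^2$. Put $\rho=1/(2+\|A\|_F^2)$.

Introduce eight unknown $8n\times n$ matrices $E,U,V,P_1,\dots,P_5$, and abbreviate
$$R_1=\rho(E-U),\qquad R_2=2\rho V,\qquad R_3=\rho(E+U).$$
Require each of the following fifteen matrices to have orthonormal columns:
$$E,\quad R_1\pm P_1,\quad P_1\pm P_2,\quad R_2\pm P_3,\quad P_3\pm P_4,\quad P_2\pm P_4\pm P_5,\quad P_5\pm R_3.$$
Subject to this, minimize
$$\tfrac14\operatorname{tr}U^\top U+\tfrac12\operatorname{tr}(B^2V^\top V)-\operatorname{tr}(A^\top BV^\top E).$$

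Averaging over the signs removes the cross terms in each of the six groups of constraints. The alternating sum of the six resulting identities is $R_1^\top R_1+R_2^\top R_2=R_3^\top R_3$, that is,
$$E^\top U+U^\top E=2V^\top V.$$
Put $X=V^\top E$. Then $XX^\top\preceq V^\top V$ and
$$\|U\|_F\ge\|E^\top U\|_F\ge\|V^\top V\|_F\ge\|XX^\top\|_F.$$
So the new objective is at least the objective of (3) at $X$, minus $\frac12\|A\|_F^2$.

This bound is attained at $X^\star$. Place $I$, $X^\star X^{\star\top}$ and $X^{\star\top}$ in the first $n$ rows of $E$, $U$ and $V$, with zeros elsewhere. Then $R_1^\top R_1+R_2^\top R_2=R_3^\top R_3\preceq I$. Support $P_1,\dots,P_5$ on five further disjoint sets of $n$ rows, with $P_i^\top P_i$ equal, in order, to
$$I-R_1^\top R_1,\quad R_1^\top R_1,\quad I-R_2^\top R_2,\quad R_2^\top R_2,\quad I-R_3^\top R_3.$$
All constraints hold. Consequently every optimal solution has $V^\top E=X^\star$.

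Finally, let $G$ be the Gram matrix of the columns of the eight unknowns. The fifteen constrained matrices have Gram matrix $Z=HGH^\top$, where $H$ is rational in $\rho$. Each unknown is a linear combination of those fifteen, so $H$ has full column rank. The feasible $Z$ therefore form exactly the face of $\mathcal E$ given by $\Pi=I-HH^\dagger$. The objective and $V^\top E$ are both linear in $G=H^\dagger Z(H^\dagger)^\top$.

By Step 1, $X^\star$ is $N$-explicit. This contradicts part (a). ∎

### Proof of Theorem 3

Suppose $A=R+BXC$ with $\|R\|_{\rm sp}\le s$ and $\|X\|_{\rm sp}\le t$. Then $H(z)$ is a sum of two positive semidefinite matrices:
$$H(z)=\begin{pmatrix}sI&zR\\zR^\top&z^2sI\end{pmatrix}+\begin{pmatrix}zB&0\\0&C^\top\end{pmatrix}\begin{pmatrix}tI&X\\X^\top&tI\end{pmatrix}\begin{pmatrix}zB^\top&0\\0&C\end{pmatrix}.$$

Conversely, assume (5). We use the spectral factorization theorem (Gohberg et al., 1982). Let a Hermitian quadratic matrix polynomial be positive definite on $\mathbb R$, with leading coefficient $H_2\succ0$. Then it equals $(zI-Z^*)H_2(zI-Z)$ for a unique $Z$ with spectrum in the open upper half-plane. The columns of $\binom IZ$ span the spectral subspace of the companion matrix for that half-plane.

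Apply this to $H(z)+\varepsilon(1+z^2)I$, and put $Q=H_2^{1/2}$ and $P=-QZ$. Their real and imaginary parts are $O(n)$-explicit. They are bounded as $\varepsilon\downarrow0$, since $P^*P$ and $Q^*Q$ are coefficients of the polynomial. Lemma 2 gives the required factorization of $H$.

Comparing coefficients yields
$$P_1^*P_1=sI,\quad Q_2^*Q_2=sI,\quad Q_1^*Q_1=tBB^\top,\quad P_2^*P_2=tC^\top C,\quad A=P_1^*Q_2+Q_1^*P_2.$$
Hence $B^\dagger Q_1^*$ and $P_2C^\dagger$ have spectral norm at most $\sqrt t$. Their product $X$ satisfies $BXC=Q_1^*P_2$, and its residual $P_1^*Q_2$ has norm at most $s$. Taking real parts preserves both bounds. ∎

### Proof of Theorem 1 and Corollary 1

We first prove the lower bounds. Each reduction produces an $N$-explicit solution of (3) or (10), using Lemma 2, and at most doubles the dimensions. Theorem 2 then gives the stated bound.

*Step 1: The unconstrained problem in (2), for rational $p\ge1$, $p\neq2$.*

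Given an instance of (3), let $L>0$ and $\gamma=L^{1-p/2}$. Put
$$A'=\begin{pmatrix}LI&\gamma A\\0&0\end{pmatrix},\qquad B'=\begin{pmatrix}\gamma B\\-I\end{pmatrix},\qquad C'=\begin{pmatrix}0&I\end{pmatrix}.$$
With $R=A-BX$, the squared singular values of $A'-B'XC'$ are the eigenvalues of
$$\begin{pmatrix}L^2I+\gamma^2RR^\top&\gamma RX^\top\\\gamma XR^\top&XX^\top\end{pmatrix}.$$

Deleting the off-diagonal blocks $E,E^\top$ of a symmetric matrix moves each ordered eigenvalue by at most $\|E\|_{\rm sp}^2/g$, where $g$ is the distance between the spectra of the diagonal blocks (Li and Li, 2005). For fixed $X$, this is $O(L^{-p})$ as $L\to\infty$. Therefore, if $A$ has order $\nu$,
$$\|A'-B'XC'\|_p^p-\nu L^p\ \longrightarrow\ \tfrac p2\|A-BX\|_F^2+\|X\|_p^p.$$
These functions are convex, so the convergence is locally uniform. The limit is strongly convex, so their minimizers converge to the minimizer of (3).

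This proves the negative part of Corollary 1, since the rank constraint is vacuous for $k=\nu$. Note that $B'$ has full column rank and $C'$ has full row rank.

*Step 2: $p\notin\{0,2,\infty\}$, any $q$.*

Apply (1) to $(A',B',C')$ and let $\lambda\downarrow0$. The loss of a minimizer is within $O(\lambda)$ of its least possible value. By the rank conditions the minimizers are bounded, and their limit solves the problem of Step 1.

*Step 3: $q\notin\{0,2,\infty\}$, any $p\ne0$.*

Take $(A',B',C')$ from Step 1 with exponent $q$. Let $P=B'B'^\dagger$ and $Q=C'^\dagger C'$, and put
$$B_t=tP+t^{-2}(I-P),\qquad C_t=tQ+t^{-2}(I-Q).$$
Consider the following instance of (1):
$$\min_Y\ \|B_tA'C_t-B_tYC_t\|_p+\|Y\|_q.$$
Let $Y^\star=A'-B'X^\star C'$ be a residual of least $q$-norm. It has objective $\|Y^\star\|_q+O(t^2)$, so every minimizer $Y$ has $\|Y\|_q\le\|Y^\star\|_q+O(t^2)$.

Of the four blocks of $A'-Y$ determined by $P$ and $Q$, all but $P(A'-Y)Q$ have weight at least $1/t$ in the loss. They are therefore $O(t)$. So $Y$ tends to an optimal residual, and $B'^\dagger(A'-Y)C'^\dagger$ tends to a solution of the problem of Step 1.

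*Step 4: $(p,q)=(2,\infty)$ and $(\infty,2)$.*

Given an instance of (10) with optimal value $v$, apply (1) with $(p,q)=(2,\infty)$ and $\lambda=1$ to
$$A'=\operatorname{diag}(tA,1/t),\qquad B'=\operatorname{diag}(tB^{-1},1/t),\qquad C'=I.$$
Write the diagonal blocks of a minimizer as $Y$ and $1-t^2\zeta$, and put $\rho=\|A-B^{-1}Y\|_F$. Comparison with $\operatorname{diag}(Y^\star,1)$, where $Y^\star$ solves (10), gives
$$t\sqrt{\rho^2+\zeta^2}+\max\{\|Y\|_{\rm sp},\,1-t^2\zeta\}\le1+tv.$$
It follows that $\|Y\|_{\rm sp}\le1+tv$ and $(1-t)\rho\le v$. Hence $Y\to Y^\star$ as $t\downarrow0$.

Since $B'$ is invertible, taking the residual as the unknown turns this instance into one with $(p,q)=(\infty,2)$. This completes the lower bounds.

*Step 5: The matching upper bound.*

Let $p\neq0$. We may restrict to $X=B^\dagger BXCC^\dagger$, where the minimizers form a nonempty compact set. Take as unknowns $X$, the SVD factors of $X$ and of its residual, and $O(n)$ auxiliary scalars for powers, ranks and the objective. This describes (1) by conditions of bounded degree in $O(n^2)$ unknowns. Lemma 4 gives root degree $2^{O(n^2)}$.

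*Step 6: The closed forms.*

Let $B=U_B\Sigma_BV_B^\top$ and $C=U_C\Sigma_CV_C^\top$ be thin SVDs, with singular values $b_i$ and $c_j$.

**Case $p=0$.** If the rows of $B$ are dependent, a row operation makes one row $a^\top$ of $A-BXC$ independent of $X$. Delete this row. If $a\neq0$, also restrict the remaining matrix to $a^\perp$; the rank then drops by exactly one for every $X$. The new matrix has the same form as before. Treat dependent columns of $C$ in the same way, and repeat.

If the matrix becomes empty, $X=0$ is optimal. Otherwise we reach $B$ of full row rank and $C$ of full column rank, where
$$\operatorname{rank}(A-BXC)=\operatorname{rank}(\hat A-V_B^\top XU_C),\qquad\hat A=V_B^\top B^\dagger AC^\dagger U_C.$$
Among all $X$ for which this rank is at most $j$, the matrix $V_B(\hat A-\hat A_{(j)})U_C^\top$ has least rank and, by Mirsky's theorem, least Schatten norms. It remains to compare the values of $j$. This last step is Theorem 5 of Yu and Schuurmans (2011).

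**Case $(2,0)$.** Under $\operatorname{rank}X\le k$, a minimizer of the loss is $B^\dagger(BB^\dagger AC^\dagger C)_{(k)}C^\dagger$ (Sondermann, 1986; Friedland and Torokhti, 2007). Compare the values of $k$.

**Case $(\infty,0)$.** It suffices to take $X=V_B\hat XU_C^\top$. In the singular bases, the residual is
$$\begin{pmatrix}Y&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad Y=A_{11}-\Sigma_B\hat X\Sigma_C.$$
By Sou and Rantzer (2012), its least spectral norm under $\operatorname{rank}X\le k$ is
$$s=\max\big\{\|(I-BB^\dagger)A\|_{\rm sp},\ \|A(I-C^\dagger C)\|_{\rm sp},\ \sigma_{k+1}(A)\big\}.$$
By Davis et al. (1982), the residual has norm at most $s$ exactly when
$$Y=-K_1A_{22}^\top K_2+s(I-K_1K_1^\top)^{1/2}\,\Gamma\,(I-K_2^\top K_2)^{1/2},\qquad\|\Gamma\|_{\rm sp}\le1,$$
where $K_1=A_{12}\big((s^2I-A_{22}^\top A_{22})^{1/2}\big)^\dagger$ and $K_2=\big((s^2I-A_{22}A_{22}^\top)^{1/2}\big)^\dagger A_{21}$.

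We must now minimize $\operatorname{rank}(A_{11}-Y)$ over contractions $\Gamma$. The case $p=0$ does this: take the least $j$ whose candidate is a contraction. Then compare the values of $k$. These last two cases also prove the positive part of Corollary 1.

**Case $(2,2)$.** For $\mu>0$, the minimizer of $\|A-BXC\|_F^2+\mu\|X\|_F^2$ is
$$X(\mu)=V_B\left[\frac{b_ic_j\,(U_B^\top AV_C)_{ij}}{b_i^2c_j^2+\mu}\right]_{ij}U_C^\top. \tag{11}$$
By stationarity, a minimizer of (1) is $0$, or $B^\dagger AC^\dagger$, or $X(\mu)$ with
$$\mu^2\|X(\mu)\|_F^2=\lambda^2\|A-BX(\mu)C\|_F^2.$$
After clearing denominators, this equation has degree $O(n^2)$. If it holds identically, $\mu=1$ serves. Compare the candidates.

**Case $(\infty,\infty)$.** By Theorem 3, it suffices to minimize $s+\lambda t$ over $s,t\ge0$ subject to (5). Positive semidefiniteness of $H(z)$ is a sign condition on the coefficients of its characteristic polynomial, which have degree $O(n)$ in $(s,t,z)$. Eliminating the single variable $z$ leaves conditions of degree $n^{O(1)}$. Lemma 4, with three unknowns, gives an $n^{O(1)}$-explicit optimal pair $(s,t)$, and Theorem 3 then gives $X$. ∎
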